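# Local Learning for Complete Nonparametric Identification of Causal Effects with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods estimate the effect of a treatment $X$ on an outcome $Y$ without learning the whole causal graph. Li et al. (2025) gave a sound and complete local search for adjustment sets among pretreatment covariates. Later work removed either the pretreatment assumption or acyclicity. These guarantees concern adjustment only, although without the pretreatment assumption an identifiable effect may have no adjustment set. We give a local algorithm that is sound and complete for identification by any formula. It allows latent confounders, post-treatment covariates and feedback. Whenever the conditional independencies make the effect identifiable, it returns a formula involving only $X$, $Y$ and the Markov blanket of $X$, and this is an adjustment formula whenever one exists. We bound the region that the algorithm explores and prove that no neighbourhood of fixed radius suffices.

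## 1 Introduction

A basic task in observational studies is to compute the interventional distribution $f(y\mid do(x))$ when the causal graph is unknown and some variables are hidden. The usual tool is a valid adjustment set $\mathbf Z$, for which
$$f(y\mid do(x))=\sum_{\mathbf z}f(y\mid x,\mathbf z)f(\mathbf z).\tag{1}$$

One approach is global. It learns the partial ancestral graph (PAG) of all variables, then applies the generalized adjustment criterion (Perković et al., 2018) or a complete identification algorithm (Jaber et al., 2019; Chen and Mooij, 2026). Most of that graph may be irrelevant to the pair $(X,Y)$.

Entner et al. (2013) instead gave rules that certify an adjustment set directly from independence tests, assuming that no covariate is affected by $X$ or $Y$. Li et al. (2025) confined this search to two Markov blankets and proved their algorithm, LSAS, sound and complete. Liu et al. (2026) removed the pretreatment assumption for acyclic models. Garcez Vicente et al. (2026) allowed cycles under the pretreatment assumption, and left open the removal of both.

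These local methods can report an adjustment set or a zero effect, and otherwise give no answer. In Figure 1 no adjustment set exists, yet the independencies identify the effect (Example 1).

$$V_1\to V_2\to X\to V_3\to Y,\qquad X\leftrightarrow V_4\leftrightarrow V_1\leftrightarrow V_5\leftrightarrow V_3,\qquad V_4\to Y\leftarrow V_5$$

*Figure 1. The edges of a graph in which the effect is identifiable, but not by adjustment.*

Our contributions are as follows.

1. We give a local algorithm that is sound and complete for nonparametric identification (Theorem 5). This goes beyond the local results above already for acyclic models. It also covers the case left open by Garcez Vicente et al.
2. We show that every identifiable effect is an explicit functional of the distribution of $X$, $Y$ and the Markov blanket of $X$ (Theorems 3 and 4).
3. We bound the explored region and the number of tests. We also show that deciding whether a formula exists can require variables arbitrarily far from $X$ and $Y$ (Theorem 6).

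## 2 Preliminaries

### 2.1 Definitions and Notations

**Graph.** An ADMG has directed and bidirected edges and no directed cycle. Every node is its own ancestor. Nodes joined by $\leftrightarrow$ are *spouses*, and the components of the bidirected edges are *districts*. We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{An}$ for parents, children and ancestors, and $\mathcal G[\mathbf S]$ for an induced subgraph. The symbol $*\!\!\to$ stands for $\to$ or $\leftrightarrow$.

On a *collider path* every inner node is a collider. Such a path is *inducing* if every inner node is an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ADMG in which no node is an ancestor of one of its spouses and no inducing path joins nonadjacent nodes. Graphs are *equivalent* if they have the same m-separations.

An edge $X\to c$ is *visible* (Zhang, 2008a) if there is a path
$$s\,*\!\!\to t_1\leftrightarrow\cdots\leftrightarrow t_k=X,\qquad k\ge1,\tag{2}$$
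with $t_i\to c$ for all $i$, where $s\ne c$ is not adjacent to $c$.

**Markov Blanket.** $\mathrm{MB}(v)$ is the set of other nodes joined to $v$ by a collider path. These are the nodes $w$ that are m-connected to $v$ given all nodes except $v$ and $w$.

### 2.2 Adjustment Sets and Hedges

Let $\mathrm{Forb}$ be the set of descendants of the nodes other than $X$ on directed paths from $X$ to $Y$.

**Fact 1** (Perković et al., 2018). *A set $\mathbf Z$ is valid in all causal graphs represented by a MAG if and only if, in the MAG,*

- *every directed path from $X$ to $Y$ starts with a visible edge,*
- *$\mathbf Z\cap\mathrm{Forb}=\emptyset$, and*
- *$\mathbf Z$ blocks every other path from $X$ to $Y$.*

*If some set is valid, then so is $\mathrm{An}(\{X,Y\})\setminus(\mathrm{Forb}\cup\{X,Y\})$.*

A *hedge* in an ADMG is a pair of sets $\mathbf F'\subset\mathbf F$, each connected by bidirected edges, such that $X\in\mathbf F\setminus\mathbf F'$, every node of $\mathbf F\setminus\mathbf F'$ has a child in $\mathbf F$, and every node of $\mathbf F'$ has a directed path to $Y$, possibly of length zero, that avoids $X$.

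**Fact 2** (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). *If an ADMG has a hedge, then two finite models with that graph have the same positive observed distribution and different $f(y\mid do(x))$.*

### 2.3 Problem Definition

Let $\mathbf V=\{X,Y\}\cup\mathbf O$ be the observed variables and $n=|\mathbf V|$. Each $v\in\mathbf V$ satisfies $v=g_v(\mathrm{Pa}(v),\varepsilon_v)$, where $\varepsilon_v$ is a subset of a family of independent latent variables. In the causal graph, $u\leftrightarrow v$ means that $\varepsilon_u$ and $\varepsilon_v$ may overlap. Directed cycles are allowed if the model is *simple*: every subset of the equations has a unique solution given the remaining variables (Bongers et al., 2021). Acyclic models are simple. Observed variables are finite-valued, and their distribution $f$ is positive.

The *acyclification* replaces the equations of each strongly connected component by their solution, which leaves $f$ unchanged. In its graph, each node receives all outside parents of its component. Two nodes are spouses if their components coincide or were joined by a bidirected edge.

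We assume faithfulness: the independencies of $f$ are exactly the m-separations of this ADMG. For acyclic models this is ordinary faithfulness, and in general it is $\sigma$-faithfulness.

No causal order is assumed. The user may supply a family $\mathcal N$ of sets, each known to contain the parents of its members. The default is $\mathcal N=\emptyset$. The assumptions of Li et al. (2025) correspond to $\mathcal N=\{\mathbf O,\mathbf O\cup\{X\}\}$.

Let $\mathcal C$ be the class of ADMGs that respect $\mathcal N$ and whose m-separations are the independencies of $f$. A *candidate model* is a finite, positive, simple model whose graph respects $\mathcal N$ and has its acyclification in $\mathcal C$.

**Task.** Call the effect *identifiable* if one functional of the observed distribution equals $f(y\mid do(x))$ in every candidate model. Using an independence oracle, decide whether the effect is identifiable and, if so, find such a functional.

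## 3 Local Search for Identification

We first give the local rules and then combine them into an algorithm. Proofs are in Appendix C.

### 3.1 Local Search Theoretical Results

There are four scenarios to distinguish.

- $\mathcal S1$. $X$ causes $Y$, and one adjustment set is valid in all candidate models.
- $\mathcal S2$. $X$ has no effect on $Y$ in any candidate model.
- $\mathcal S3$. $X$ causes $Y$ and the effect is identifiable, but no adjustment set is valid throughout $\mathcal C$.
- $\mathcal S4$. The effect is not identifiable.

**Definition 1 (Arrowhead graph).** The graph $\mathcal E$ has the common skeleton of the MAGs in $\mathcal C$, with an arrowhead wherever all of them have one. Its edges are undirected, directed or bidirected.

A *bucket* is a component of the undirected edges of $\mathcal E$, and $\mathbf B_X$ is the bucket of $X$. A path is *semi-directed* if each edge is undirected or directed forwards. Its first node is then a *possible ancestor* of its last. We write $u\Rightarrow w$ if $\mathcal E$ has a directed path of positive length from $u$ to $w$, and say that $u$ *reaches* $w$ if $u=w$ or $u\Rightarrow w$. Unless another graph is named, parents, children and spouses refer to $\mathcal E$.

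We will learn only part of $\mathcal E$. To *probe* $v$ is to find $\mathrm{MB}(v)$ with $n-1$ tests, and then to test $v\perp\!\!\!\perp w\mid\mathbf Z$ for all
$$w\in\mathbf L_v:=(\mathrm{MB}(v)\cup\{X,Y\})\setminus\{v\},\qquad\mathbf Z\subseteq\mathrm{MB}(v)\setminus\{w\}.$$
This gives the neighbours of $v$, and an inclusion-minimal separator $\mathrm{Sep}(v,w)$ for each nonadjacent $w\in\mathbf L_v$.

Let $\mathbf T$ be the set of probed nodes and $\mathcal M\in\mathcal C$ any MAG. The *local graph* $\mathcal E_{\mathbf T}$ is the arrowhead graph of the MAGs that are equivalent to $\mathcal M[\mathbf T]$ and respect the sets $\mathbf N\cap\mathbf T$, $\mathbf N\in\mathcal N$. A node is *covered* if it and its blanket lie in $\mathbf T$. It is *settled* if every node of its bucket in $\mathcal E_{\mathbf T}$ is covered.

**Theorem 1 (Locally Learning Arrowheads).** *The graph $\mathcal E_{\mathbf T}$ can be computed from the probes. If $v$ is settled, it has the same bucket and the same incident edges in $\mathcal E_{\mathbf T}$ as in $\mathcal E$.*

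The next result detects directed paths without following them.

**Theorem 2 (Locally Learning Descendants).** *Let $v$ be settled. Let $\Delta$ be the smallest subset of $\mathbf L_v$ that contains $\mathrm{Ch}(v)$ and every nonadjacent $w\in\mathbf L_v$ with $\mathrm{Sep}(v,w)\cap\Delta\neq\emptyset$. Then $\Delta=\{w\in\mathbf L_v:v\Rightarrow w\}$.*

**Definition 2 (Amenability).** The pair $(X,Y)$ is *amenable* if

1. no node of $\mathbf B_X\setminus\{X\}$ reaches $Y$, and
2. every edge $X\to c$ into a possible ancestor of $Y$ is visible in $\mathcal E$.

**Theorem 3 ($\mathcal R1$–$\mathcal R3$ for Adjustment and No Effect).**

- $\mathcal R1$. *If $(X,Y)$ is not amenable, then some graph in $\mathcal C$ has a hedge, so $\mathcal S4$ holds.*
- $\mathcal R2$. *If it is amenable and $X$ does not reach $Y$, then $\mathcal S2$ holds.*
- $\mathcal R3$. *If it is amenable and $X\Rightarrow Y$, then $X$ is an ancestor of $Y$ throughout $\mathcal C$. Let $\mathbf P$ consist of $X$ and the possible ancestors of $Y$ outside $\mathbf B_X$. Let $\mathbf D_0$ be the district of $X$ in $\mathcal E[\mathbf P]$, and put $\mathbf Z=(\mathbf D_0\cup\mathrm{Pa}(\mathbf D_0))\setminus\{X\}$. If $X$ reaches no node of $\mathbf Z$, then $\mathbf Z$ is valid and $\mathcal S1$ holds. Otherwise $X$ has a spouse, and no set is valid throughout $\mathcal C$.*

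The last case is where adjustment methods stop. To resolve it, let $\mathbf D$ be the district of $X$ in $\mathcal E$. Let $\mathbf A$ be the set of nodes with a semi-directed path to $Y$ that avoids $X$, including $Y$ itself. In this case both sets are unions of buckets.

A *block* of $\mathcal E[\mathbf S]$ is a component under undirected and bidirected edges. For each block $\mathbf H$ of $\mathcal E[\mathbf A\cap\mathbf D]$, we run the recursion of Tian and Pearl (2002) on buckets. Start with $\mathbf S=\mathbf D$, and repeat the following until $\mathbf S$ stops changing.

1. Let $\mathbf S'$ be the set of possible ancestors of $\mathbf H$ in $\mathcal E[\mathbf S]$.
2. Replace $\mathbf S$ by the block $\mathbf S''$ of $\mathcal E[\mathbf S']$ that contains $\mathbf H$.

Call the limit $\langle\mathbf H\rangle$. Order the buckets of $\mathbf D$ as $\mathbf B_1,\mathbf B_2,\dots$ consistently with $\Rightarrow$. For $\mathbf S\subseteq\mathbf D$, put $\mathbf S_i=\mathbf S\cap(\mathbf B_1\cup\dots\cup\mathbf B_i)$. Along the recursion compute
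$$q_{\mathbf D}=\prod_{i\ge1} f\big(\mathbf B_i\mid(\mathbf D_i\cup\mathrm{Pa}(\mathbf D_i))\setminus\mathbf B_i\big),\tag{3}$$
$$q_{\mathbf S'}=\sum_{\mathbf S\setminus\mathbf S'}q_{\mathbf S},\qquad q_{\mathbf S''}=\prod_{i:\,\mathbf B_i\subseteq\mathbf S''}\frac{\sum_{\mathbf S'\setminus\mathbf S'_i}q_{\mathbf S'}}{\sum_{\mathbf S'\setminus\mathbf S'_{i-1}}q_{\mathbf S'}}.\tag{4}$$
Each sum runs over the values of the variables indicated.

**Theorem 4 ($\mathcal R4$ for Identification beyond Adjustment).** *Suppose that $(X,Y)$ is amenable, $X\Rightarrow Y$, and $X$ has a spouse. If $\langle\mathbf H\rangle\ne\mathbf H$ for some block $\mathbf H$, then some graph in $\mathcal C$ has a hedge. Otherwise, with $\mathbf W=\mathbf D\cup\mathrm{Pa}(\mathbf D)\cup\{Y\}$, every candidate model satisfies*
$$f(y\mid do(x))=\sum_{\mathbf W\setminus(\{Y\}\cup(\mathbf D\setminus\mathbf A))}f(\mathbf W)\,\frac{\prod_{\mathbf H}q_{\mathbf H}}{q_{\mathbf D}}.\tag{5}$$
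*Here $X=x$, $Y=y$, and the other variables of $\mathbf D\setminus\mathbf A$ take arbitrary fixed values.*

**Example 1.** In Figure 1, unshielded colliders and non-colliders force every arrowhead, so $\mathcal E$ is the graph itself. The node $V_2$ makes $X\to V_3$ visible. The set $\mathbf Z$ of $\mathcal R3$ contains $V_3$, so adjustment fails. We have $\mathbf D=\{X,V_1,V_3,V_4,V_5\}$, and both blocks $\{V_4\}$ and $\{V_3,V_5\}$ pass $\mathcal R4$. With $q_{\mathbf D}=f(v_1,v_4)f(x,v_3,v_5\mid v_1,v_2,v_4)$, formula (5) reduces to
$$f(y\mid do(x))=\sum_{v_3,v_4,v_5}f(y\mid v_3,v_4,v_5)\,f(v_4)\,\frac{\sum_{V_1,V_4}q_{\mathbf D}}{\sum_{V_1,V_3,V_4,V_5}q_{\mathbf D}}.$$

### 3.2 The LSID Algorithm

To *settle* $v$, first probe it. Then, while its local bucket has an uncovered node, choose one nearest to $v$ in that bucket and probe its blanket. No node is probed twice.

**Algorithm 1: Local Search for Identification (LSID)**

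1. Settle $X$ and its children. Settle all of $\mathbf D$ by following bidirected edges from $X$. Here and below, apply Theorem 2 to every settled node.
2. If $\mathcal R1$ applies, return $\mathcal S4$. If $\mathcal R2$ applies, return $\mathcal S2$ and $f(y)$.
3. If $\mathcal R3$ gives a valid set, return $\mathcal S1$ and formula (1).
4. Visit the buckets of $\mathbf D$ other than $\mathbf B_X$. Whenever a visited bucket has a node reaching $X$, settle the children of its nodes and visit their buckets, except $\mathbf B_X$. Then label each visited bucket $\mathbf B$, children first:
   - if no node of $\mathbf B$ reaches $X$, then $\mathbf B\subseteq\mathbf A$ exactly when some node of $\mathbf B$ reaches $Y$;
   - otherwise, $\mathbf B\subseteq\mathbf A$ exactly when some node of $\mathbf B$ has a child in $\mathbf A$. The nodes of $\mathbf B_X$ are outside $\mathbf A$.
5. Apply $\mathcal R4$. Return $\mathcal S3$ and formula (5), or return $\mathcal S4$.

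To describe the explored region, call an edge *free* if it belongs to no unshielded collider and does not join a set of $\mathcal N$ to its complement. Let $\mathrm{Free}(X)$ be the component of $X$ under free edges. Let $\mathbf I$ be the union of the buckets, other than $\mathbf B_X$, on semi-directed paths from $\mathbf D$ to $X$. Put
$$\mathbf R=\mathrm{Free}(X)\cup\mathbf D\cup\mathrm{Ch}(X)\cup\mathrm{Ch}(\mathbf I).$$
Let $\rho$ be the number of nodes in $\mathbf R$ or in the blanket of a node of $\mathbf R$. Let $m$ be the largest blanket size among these $\rho$ nodes.

**Theorem 5 (The Soundness and Completeness of LSID).** *In the setting of Section 2.3, with oracle tests, the following hold.*

1. *LSID returns the correct scenario. Any formula it returns holds in every candidate model and involves only $\{X,Y\}\cup\mathrm{MB}(X)$.*
2. *If it returns $\mathcal S4$, then two acyclic, faithful candidate models have the same observed distribution and different effects.*
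3. *It uses at most $\rho\,(n-1+(m+4)2^{m-1})$ tests. If it stops before Step 4, then $\mathrm{Ch}(\mathbf I)$ may be omitted from $\mathbf R$.*

**Remark 1.** For $\mathcal N=\{\mathbf O,\mathbf O\cup\{X\}\}$, the node $X$ reaches no covariate, and $Y$ is neither a parent nor a spouse of any of its possible ancestors. So Step 4 is never reached, and the three remaining outcomes are those of LSAS.

**Complexity of Algorithm.** Beyond the probes, the graph computations take polynomial time. The algorithm need not probe $Y$ or traverse the causal paths from $X$ to $Y$. The graph may be arbitrarily dense outside the explored region.

## 4 Lower Bounds

The cost of LSAS depends only on $n$, $|\mathrm{MB}(X)|$ and $|\mathrm{MB}(Y)|$. The next theorem shows why more exploration is needed without its assumptions.

**Theorem 6.** *Let $\mathcal N=\emptyset$.*

1. *For every $k$ there are two acyclic models and a variable $u$, more than $k$ blanket steps from $X$ and $Y$ in the first model, with the following property. The models have the same independencies on $\mathbf V\setminus\{u\}$, but the first is in $\mathcal S3$ and the second is in $\mathcal S4$.*
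2. *For $r\ge2$ and $k\ge3$ there is an instance with $|\mathrm{MB}(X)|=2$, $|\mathrm{MB}(Y)|=1$, $\rho=rk+2$ and $m=k+1$ on which every deterministic sound and complete algorithm needs at least $r\binom{k-1}{2}2^{k-3}=\Omega(\rho\,m2^m)$ tests.*

In the first model of part 1, all edges at $X$ are oriented by colliders within its blanket. The search in Step 4 therefore addresses an obstacle separate from orienting those edges. Part 2 shows that the exponential term in Theorem 5 is optimal up to a constant factor in the worst case.

## 5 Limitations and Future Work

Our results are theoretical and assume oracle tests. Finite-sample behaviour and selection bias remain to be studied. As in Li et al. (2025), completeness is relative to conditional independencies, and other constraints on $f$ may identify more effects. The explored region can be the whole graph, and LSAS may be cheaper when its assumptions are known to hold.

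We use finite state spaces so that the kernels of Appendix C.4 are defined pointwise. The same algebra applies with integrals whenever the interventional laws have positive densities satisfying the three identities listed there.

## 6 Conclusion

Local search can identify every effect of one variable on another that the full set of conditional independencies identifies, without a pretreatment or acyclicity assumption. The resulting formula needs only the treatment, the outcome and the treatment's Markov blanket.

## Appendix A: Related Work

**Methods with a known graph or PAG.** The kernel calculus is due to Tian and Pearl (2002). Buckets and complete identification from a full PAG are due to Jaber et al. (2019). Theorem 3 adapts the amenability condition of Perković et al. (2018) and the D-SEP set of Maathuis and Colombo (2015). Lemma 3 is related to the maximal arid projection of Shpitser et al. (2018). Our treatment of feedback follows the acyclification method of Mooij and Claassen (2020). Prior knowledge of tiers was studied by Andrews et al. (2020).

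**Methods without a known graph.** Local learning of the edges around a target with latent variables was developed by Xie et al. (2024) and Li et al. (2026); see arXiv:2612.36205 for cycles. Theorem 1 is a result of this type, in the form we need. Inferring ancestry from minimal separators, as in Theorem 2, follows Claassen and Heskes (2011). Fang et al. (2022) and Schubert et al. (2025) treat local ancestry and adjustment without latent variables. Liu et al. (2026) showed that $\mathrm{MB}(X)$ contains an adjustment set whenever one exists. Hiding a separator in a clique, as in Theorem 6(2), is a known technique; see Franquesa Monés et al. (2026).

## Appendix B: Quoted Results

**Fact 3** (Richardson and Spirtes, 2002). Given an ADMG $\mathcal G$, join the pairs connected by an inducing path. Use $u\to v$ if $u\in\mathrm{An}(v)$, and $u\leftrightarrow v$ if neither is an ancestor of the other. The result, $\mathrm{MAG}(\mathcal G)$, is a MAG with the same m-separations and ancestors as $\mathcal G$.

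**Fact 4** (Zhao et al., 2005). Two MAGs are equivalent if and only if they have the same minimal collider paths. Here single edges count, and minimal means that no proper subsequence with the same ends is a collider path. In particular, equivalent MAGs have equivalent induced subgraphs, and a collider path in one has a subsequence that is a collider path in the other.

**Fact 5** (Xie et al., 2024; Tian et al., 1998). Nonadjacent nodes $v,w$ of a MAG are separated by a subset of $\mathrm{MB}(v)\setminus\{w\}$, and by $\mathrm{MB}(v)$ if $w\notin\mathrm{MB}(v)$. Every inclusion-minimal separator lies in $\mathrm{An}(\{v,w\})$.

**Fact 6** (Zhang, 2008b). The FCI rules compute the PAG from the skeleton and one separator per nonadjacent pair. In a PAG, suppose the edge $ab$ has an arrowhead at $b$ and the edge $bc$ has a circle at $b$. Then there is an edge $ac$ with an arrowhead at $c$, and it is not bidirected if $a\to b$. The edges with two circles form a chordal graph. Orienting them acyclically without unshielded colliders, and making all other circles tails, gives a member of the class.

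**Fact 7** (Zhang and Spirtes, 2005, Proposition 2 and the proof of Theorem 1). Any MAG can be turned into one whose bidirected edges all occur throughout its equivalence class. This can be done by replacing one bidirected edge at a time by a directed edge, with every intermediate graph an equivalent MAG.

**Fact 8** (Tian, 2005, Theorems 3 and 4). In a MAG, replacing $a\leftrightarrow b$ by $a\to b$ gives an equivalent MAG if and only if

- $\mathrm{Pa}(a)\subseteq\mathrm{Pa}(b)$,
- every other spouse of $a$ is a spouse or parent of $b$, and
- there is no path $s\,*\!\!\to t_1\leftrightarrow\dots\leftrightarrow t_k\leftrightarrow a\leftrightarrow b$ with all $t_i\to b$ and $s$ nonadjacent to $b$.

Reversing $a\to b$ gives an equivalent MAG if $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$ and $a,b$ have the same spouses. Equivalent DAGs are linked by such reversals (Chickering, 1995).

## Appendix C: Proofs

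### C.1 Structure of the Arrowhead Graph

We first encode $\mathcal N$ in the graph. For a MAG $\mathcal M\in\mathcal C$, form $\mathcal M^+$ by adding, for each $\mathbf N\in\mathcal N$, two auxiliary parents of every node in $\mathbf V\setminus\mathbf N$. This is a MAG, because auxiliary nodes have no edges into them and no node of $\mathbf V\setminus\mathbf N$ is an ancestor of $\mathbf N$.

All these graphs $\mathcal M^+$ are equivalent. Indeed, adding one pair $e,e'$ creates only the following minimal collider paths, up to exchanging $e$ and $e'$:

- the new edges, and the paths $e\to d\leftarrow e'$;
- the paths $e,d,w_1,\dots,w_k$, where $d\notin\mathbf N$, all $w_i\in\mathbf N$, and $d,w_1,\dots,w_k$ was already a minimal collider path.

So Fact 4 applies. Further pairs are added in turn, counting earlier auxiliary nodes as members of $\mathbf N$.

Conversely, any MAG equivalent to $\mathcal M^+$ restricts to a member of $\mathcal C$. Equivalence follows from Fact 4. For adjacent $w\in\mathbf N$ and $d\in\mathbf V\setminus\mathbf N$, the unshielded collider $e,d,w$ forces the arrowhead at $d$, so $\mathcal N$ is respected.

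Thus $\mathcal E$ records the arrowheads on $\mathbf V$ of the PAG of $\mathcal M^+$. Each auxiliary edge has exactly one invariant arrowhead, at its end in $\mathbf V$.

Call a MAG in $\mathcal C$ an *orientation* if it arises from $\mathcal E$ by directing the undirected edges.

**Lemma 1.**

(a) *If $w\to b$ or $w\leftrightarrow b$ in $\mathcal E$, then an edge of the same kind joins $w$ to every node in the bucket of $b$. This also holds for auxiliary $w$. Hence edges within a bucket are undirected, and the buckets have a topological order. A node is a possible ancestor of $w$ exactly when its bucket has a node reaching $w$.*

(b) *For any choice of one root per bucket, some orientation has directed paths within each bucket from its root to all its nodes.*

(c) *Every $\mathcal G\in\mathcal C$ has a supergraph $\mathcal G'\in\mathcal C$ such that $\mathcal M=\mathrm{MAG}(\mathcal G')$ is an orientation and $\mathcal M\subseteq\mathcal G'$.*

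(d) *If $X\to c$ is invisible in a MAG $\mathcal M\in\mathcal C$, then adding $X\leftrightarrow c$ gives a graph in $\mathcal C$.*

*Proof.* (a) Let $b-b'$ be undirected in $\mathcal E$. By Fact 6, there is an edge $wb'$ with an arrowhead at $b'$. Suppose $w\leftrightarrow b$. In the PAG, a circle at $w$ on $wb'$ would force an arrowhead on $bb'$, and a tail there would contradict $w\leftrightarrow b$. So $w\leftrightarrow b'$, and the converse holds by symmetry. Propagating along the bucket proves the first claim.

Along a sequence of buckets joined by directed edges, the tails of those edges therefore form a directed walk. The remaining claims follow, since an orientation exists by Fact 6 and is acyclic.

(b) Order each chordal bucket by maximum cardinality search from its root, and apply Fact 6.

(c) Let $\mathcal M_0=\mathrm{MAG}(\mathcal G)$. Fact 7, applied to $\mathcal M_0^+$, gives an orientation $\mathcal M$ containing all directed edges of $\mathcal M_0$, and hence those of $\mathcal G$. Put $\mathcal G'=\mathcal G\cup\mathcal M$. It has the same ancestors as $\mathcal M$. It suffices to show that every collider path $v_0,\dots,v_k$ of $\mathcal G'$ has a subsequence with the same ends that is a collider path of $\mathcal M$. Inducing paths of $\mathcal G'$ then join only nodes adjacent in $\mathcal M$.

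An inducing path is into an endpoint unless that endpoint is an ancestor of the other. So consecutive $v_i$ are joined by inducing paths of $\mathcal G$ that are into each of $v_1,\dots,v_{k-1}$. If an inner $v_i$ is an ancestor in $\mathcal G$ of $v_{i-1}$ or $v_{i+1}$, delete it. Concatenating its two paths and removing loops preserves the stated property. When no deletion is possible, the sequence is a collider path of $\mathcal M_0$. Now use Fact 4.

(d) This construction is from Zhang (2008a). As in (c), it suffices to shorten a collider path $u,\dots,X,c,\dots$ using the new edge to one in $\mathcal M$. If $u=X$, use $X\to c$. Otherwise go backwards from $X$ to the first node $s$ that is not a parent of $c$, taking $s=u$ if there is none. Invisibility makes $s$ adjacent to $c$. Since $s\,*\!\!\to t\to c$ for the next node $t$, the edge is not $c\to s$. So $s\leftrightarrow c$ or $s=u\to c$, and this edge gives the shortcut. ∎

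### C.2 Proof of Theorem 1

Let $\mathcal M$ be an orientation, and let $\mathbf T^+$ be $\mathbf T$ together with the auxiliary nodes. By Fact 5, the probes give the skeleton on $\mathbf T$ and a separator for each nonadjacent pair. Adding all auxiliary nodes gives separators in $\mathcal M^+$. A nonadjacent pair containing an auxiliary node is separated by $\emptyset$.

FCI uses separators only to decide collider status on unshielded triples and discriminating paths. Such configurations in $\mathcal M^+[\mathbf T^+]$ are also present in $\mathcal M^+$, so our separators give the right decisions. Fact 6 then yields $\mathcal E_{\mathbf T}$. By Fact 4, its arrowheads belong to $\mathcal E$ and persist as $\mathbf T$ grows.

*Bidirected edges.* Let $u$ be covered and let $\mathbf K$ be its district in $\mathcal M$. All edges of $\mathcal M^+$ with an arrowhead in $\mathbf K$ lie within $\mathbf T^+$. Apply Fact 7 to $\mathcal M^+[\mathbf T^+]$, and suppose some step changes an edge within $\mathbf K$.

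Just before the first such step, the edges with an arrowhead in $\mathbf K$ are still those of $\mathcal M^+$. The conditions of Fact 8 involve only these edges and the adjacencies among their endpoints. So the same change is allowed in $\mathcal M^+$. This contradicts the edge being bidirected in $\mathcal E$. Hence every bidirected edge of $\mathcal E$ at a covered node is bidirected in $\mathcal E_{\mathbf T}$.

*The bucket.* Let $\mathbf B$ be the local bucket of $v$. An edge between $\mathbf B$ and its complement has a local arrowhead. A further arrowhead in $\mathcal E$ would make it bidirected. So the two graphs agree on all these edges.

Edges within $\mathbf B$ are locally undirected, so $\mathcal M[\mathbf B]$ is a DAG without unshielded colliders. By Lemma 1(a) for $\mathcal E_{\mathbf T}$, all nodes of $\mathbf B$ have the same outside parents and the same spouses in $\mathcal M^+$. By Fact 8, we may therefore replace $\mathcal M[\mathbf B]$ by any equivalent DAG. By Lemma 1(b) for $\mathcal E_{\mathbf T}$, each edge takes both directions among these DAGs. So it is undirected in $\mathcal E$. ∎

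### C.3 Proof of Theorem 2

Fix an orientation $\mathcal M$ and let $\Delta^*=\{w:v\Rightarrow w\}$. By Lemma 1(a), this set is closed under descendants in $\mathcal M$ and does not contain $v$. If $z\in\mathrm{Sep}(v,w)\cap\Delta^*$, then $z$ is an ancestor of $w$ by Fact 5, so $w\in\Delta^*$. Hence $\Delta\subseteq\Delta^*$.

For the converse, take $w\in\Delta^*\cap\mathbf L_v$ and induct along a topological order of $\mathcal M$. If $w$ is adjacent to $v$, then $v\to w$ in $\mathcal M$. The two buckets differ, so $w\in\mathrm{Ch}(v)$. Otherwise $\mathrm{Sep}(v,w)$ contains an inner node $z$ of a directed path from $v$ to $w$ in $\mathcal E$. By induction $z\in\Delta$, so $w\in\Delta$. ∎

### C.4 Kernels and Feedback

The true graph can have larger districts than its MAG. We show that the kernel calculus can nevertheless be run on the districts of an orientation.

Take $\mathcal G'\supseteq\mathcal M$ as in Lemma 1(c). In this subsection, parents and children refer to their common directed edges. Let $\mathrm{Cl}(b)$ be the district of $b$ in $\mathcal G'[\mathrm{An}(b)]$, and extend $\mathrm{Cl}$ to sets by taking unions. Call $\mathbf U$ *closed* if $\mathrm{Cl}(\mathbf U)=\mathbf U$. Every set $\mathrm{Cl}(\mathbf U)$ is closed.

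**Lemma 2.**

(a) *Every node other than $b$ that lies in $\mathrm{Cl}(b)$, or has a child there, is a parent of $b$.*

(b) *If $\mathrm{Cl}(a)$ and $\mathrm{Cl}(b)$ are joined by a bidirected edge of $\mathcal G'$, then $a\in\mathrm{Cl}(b)$, or $b\in\mathrm{Cl}(a)$, or $a\leftrightarrow b$ in $\mathcal M$.*

(c) *If $a\in\mathrm{Cl}(b)$ and $a'\leftrightarrow a$ in $\mathcal M$, then $a'\in\mathrm{Cl}(b)$ or $a'\leftrightarrow b$ in $\mathcal M$.*

(d) *If $(X,Y)$ is amenable, then $\mathbf A$ is a closed union of buckets, disjoint from $\mathbf B_X$.*

*Proof.* (a) Such a node is an ancestor of $b$ and has an inducing path to $b$.

(b) If $a\ne b$, a bidirected path joins them within $\mathrm{An}(\{a,b\})$, so they are adjacent in $\mathcal M$. If $a\to b$, the path lies in $\mathrm{An}(b)$, so $a\in\mathrm{Cl}(b)$. The case $b\to a$ is symmetric.

(c) Apply (b) to $a'$ and $b$. The case $b\in\mathrm{Cl}(a')$ would make $a$ an ancestor of its spouse in $\mathcal M$.

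(d) The last node of $\mathbf B_X$ on a semi-directed path to $Y$ reaches $Y$, so it is $X$. Thus $\mathbf A$ misses $\mathbf B_X$ and is a union of buckets. All parents of nodes of $\mathbf A$ lie in $\mathbf A\cup\{X\}$. By (a), it remains to exclude $X\in\mathrm{Cl}(c)$ for $c\in\mathbf A$. In that case $X\to c$ in $\mathcal M$, hence in $\mathcal E$, and amenability gives a path (2). All its $t_i$ lie in $\mathrm{Cl}(c)$. By (a) and (c), $s$ is adjacent to $c$, a contradiction. ∎

For an acyclic candidate model compatible with $\mathcal G'$, define
$$Q[\mathbf S](\mathbf v)=\Pr\big(g_u(\mathbf v_{\mathrm{Pa}(u)},\varepsilon_u)=\mathbf v_u\text{ for all }u\in\mathbf S\big).$$
Then $Q[\mathbf S]\ge Q[\mathbf V]=f>0$. The definition gives three identities (Tian and Pearl, 2002):

- $Q[\mathbf S]$ depends only on $\mathbf S\cup\mathrm{Pa}(\mathbf S)$.
- $Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]Q[\mathbf S']$ for disjoint sets with no bidirected edge of $\mathcal G'$ between them.
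- $\sum_vQ[\mathbf S]=Q[\mathbf S\setminus\{v\}]$ if $v\in\mathbf S$ has no child in $\mathbf S$.

If $\mathbf K$ is a district of $\mathcal M[\mathbf U]$ for some closed $\mathbf U$, put
$$q_{\mathbf K}=Q[\mathrm{Cl}(\mathbf K)]\,/\,Q[\mathrm{Cl}(\mathbf K)\setminus\mathbf K].$$
Call $\mathbf S$ *admissible* if every district $\mathbf K$ of $\mathcal M[\mathbf S]$ is of this kind, and put $q_{\mathbf S}=\prod_{\mathbf K}q_{\mathbf K}$. By Lemma 2(a), $q_{\mathbf S}$ depends only on $\mathbf S\cup\mathrm{Pa}(\mathbf S)$. Appendix C.6 shows that these kernels agree with (3) and (4).

**Lemma 3.**

(a) *If $\mathbf U$ is closed, then $q_{\mathbf U}=Q[\mathbf U]$.*

(b) *Let $\mathbf S$ be admissible, and let $\mathbf S'\subseteq\mathbf S$ contain all its ancestors in $\mathcal M[\mathbf S]$. Then $\mathbf S'$ is admissible and $q_{\mathbf S'}=\sum_{\mathbf S\setminus\mathbf S'}q_{\mathbf S}$.*

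*Proof.* (a) Induct on $|\mathbf U|$. Choose $b\in\mathbf U$ with no other descendant in $\mathbf U$, and let $\mathbf K$ be its district in $\mathcal M[\mathbf U]$.

Suppose $\mathrm{Cl}(e)$ meets $\mathbf K$ for some $e\in\mathbf U\setminus\mathbf K$. Since $e$ has no $\mathcal M$-spouse in $\mathbf K$, Lemma 2(c) gives $\mathbf K\subseteq\mathrm{Cl}(e)$. This contradicts the choice of $b$. So $\mathbf U\setminus\mathbf K$ is closed.

By Lemma 2(b), no bidirected edge of $\mathcal G'$ then joins $\mathrm{Cl}(\mathbf K)$ to $\mathbf U\setminus\mathrm{Cl}(\mathbf K)$. The factor $Q[\mathbf U\setminus\mathrm{Cl}(\mathbf K)]$ thus splits off from both $Q[\mathbf U]$ and $Q[\mathbf U\setminus\mathbf K]$. This gives $Q[\mathbf U]=q_{\mathbf K}Q[\mathbf U\setminus\mathbf K]$ and completes the induction.

(b) It suffices to remove one node $v$ with no child in $\mathbf S$. Let $\mathbf K$ be its district in $\mathcal M[\mathbf S]$. The other factors of $q_{\mathbf S}$ do not depend on $v$. By Lemma 2(a), $v$ has no child in $\mathbf U=\mathrm{Cl}(\mathbf K)$, and $\mathbf U\setminus\{v\}$ is closed. Also $\mathbf K$ is a district of $\mathcal M[\mathbf U]$, so $\mathbf K\setminus\{v\}$ is admissible. By (a),
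$$q_{\mathbf U\setminus\mathbf K}\sum_vq_{\mathbf K}=\sum_vQ[\mathbf U]=Q[\mathbf U\setminus\{v\}]=q_{\mathbf U\setminus\mathbf K}\,q_{\mathbf K\setminus\{v\}}.$$
Cancel the common factor. ∎

**Lemma 4.** *If $(X,Y)$ is amenable, every candidate model has the same $f(y\mid do(x))$ as its acyclification.*

*Proof.* Let $\mathbf J$ be the strongly connected component of $X$. Let $\mathbf U$ be the set of nodes with a directed path to $Y$ avoiding $X$ in the model's graph. If $\mathbf U\cap\mathbf J=\emptyset$, then $\mathbf U$ is a union of components whose only possible outside parent is $X$. Under $do(x)$, both models determine $\mathbf U$ by the same solution maps, and the claim follows.

Otherwise let $c$ be the last node of $\mathbf J$ on such a path. It is an ancestor of $Y$ in the acyclified graph. Add $X\to c$ to that graph. The result is acyclic, and it respects $\mathcal N$ because no set of $\mathcal N$ splits $\mathbf J$.

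It also has the same m-separations. Recall that m-connection is equivalent to the existence of a walk whose colliders are conditioned on and whose non-colliders are not. On such a walk, $X\to c$ can be replaced by $X\leftrightarrow c$ unless it occurs as $w\,*\!\!\to X\to c$. In that case use $w\,*\!\!\to c$, or delete the loop if $w=c$.

So a graph in $\mathcal C$ has both $X\to c$ and $X\leftrightarrow c$, with $c$ an ancestor of $Y$. Applying Lemma 1(c) to it gives $c\in\mathbf A$ and $X\in\mathrm{Cl}(c)$. This contradicts Lemma 2(d). ∎

It therefore suffices to prove the formulas of Theorems 3 and 4 for acyclic models.

### C.5 Proof of Theorem 3

**Rule $\mathcal R1$.** We find an orientation with an invisible edge $X\to c$ such that $c\in\mathrm{An}(Y)$. Lemma 1(d) then gives a graph with the hedge $\{c\}\subset\{X,c\}$.

If condition 1 of Definition 2 fails, root $\mathbf B_X$ at $X$. Some child $c\in\mathbf B_X$ of $X$ in this orientation is an ancestor of $Y$. All edges into $X$ come from outside $\mathbf B_X$. By Lemma 1(a), their other endpoints are adjacent to $c$, and no spouse of $X$ is a parent of $c$. So $X\to c$ is invisible.

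If condition 2 fails at $c$, root $\mathbf B_X$ at $X$ and the bucket of $c$ at $c$. Then $c\in\mathrm{An}(Y)$. Suppose this orientation has a path (2). The edges $t_i\to c$ lie in $\mathcal E$, since $c$ is a root. So the path shows visibility in $\mathcal E$, unless $s-t_1$ is undirected there. In that case $t_1\ne X$, and Lemma 1(a) gives $s\leftrightarrow t_2$, which again shows visibility. Both cases contradict the choice of $c$.

**Rule $\mathcal R2$.** No node of $\mathbf B_X$ reaches $Y$, so $X$ is not a possible ancestor of $Y$. By Lemma 1(c), it is not an ancestor of $Y$ in any graph of $\mathcal C$.

**Rule $\mathcal R3$.** Fix an orientation $\mathcal M$. By Lemma 2(d), every directed path from $X$ to $Y$ starts with an edge $X\to c$ of $\mathcal E$, and this edge has a path (2).

*Ancestry.* No MAG of $\mathcal C$ has $X\leftrightarrow c$. Otherwise $s,t_1,\dots,t_k,c$ would be a collider path there, although no subsequence from $s$ to $c$ is one in $\mathcal M$. A shortest directed path from $X$ to $Y$ in $\mathcal M$ has only unshielded non-colliders as inner nodes. It is therefore directed in every MAG of $\mathcal C$.

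*Validity.* Suppose $X$ reaches no node of $\mathbf Z$, so $Y\notin\mathbf Z$. Amenability gives $\mathbf Z\subseteq\mathbf P$. A directed path in $\mathcal M$ from $X$ to $\mathbf Z$ would leave $\mathbf B_X$ at a node reaching $Y$, hence at $X$, and then $X$ would reach $\mathbf Z$. So $\mathbf Z$ contains no descendant of $X$. It therefore avoids $\mathrm{Forb}$ and blocks every non-directed path that starts out of $X$.

Suppose a path from $X$ to $Y$ starts into $X$ and is open given $\mathbf Z$. Its nodes are ancestors of $\mathbf Z\cup\{X,Y\}$, hence possible ancestors of $Y$. Let $b$ be its last node in $\mathbf B_X$. The next edge is into $b$: this holds by assumption if $b=X$, and by amenability otherwise. By Lemma 1(a), the next node has an edge of the same kind into $X$.

Let $w$ be the first node after $b$ that is a non-collider or $Y$. The colliders in between lie in $\mathbf D_0$. So $w$ is a spouse or $\mathcal M$-parent of some $d\in\mathbf D_0$. If $w-d$ is undirected in $\mathcal E$, then $d\ne X$, and $w$ shares the spouses of $d$ in $\mathbf D_0$. In every case $w\in\mathbf Z$, so $w$ blocks the path, a contradiction. Fact 1 and Lemma 1(c) now show that $\mathbf Z$ is valid throughout $\mathcal C$.

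*Failure.* Suppose $X\Rightarrow w\in\mathbf Z$. There is a collider path $X\leftrightarrow d_1\leftrightarrow\dots\leftrightarrow d_k\leftarrow\!\!*\,w$ with $d_i\in\mathbf D_0$. Here $k\geq1$, since no descendant of $X$ has an edge into $X$. So $X$ has a spouse.

Replace each $d_i$ by a node of its bucket that reaches $Y$. Do the same for $w$ if the last edge is bidirected. By Lemma 1(a), this gives a collider walk in $\mathcal M$, within $\mathrm{An}(Y)$, from $X$ to a proper descendant of $X$.

Stop at the first such descendant, remove loops, and continue along a directed path to $Y$. The resulting path starts into $X$. Its colliders are ancestors of $Y$ and not descendants of $X$, and its non-colliders lie in $\mathrm{Forb}$. So it is open given the last set of Fact 1, and no set is valid. ∎

### C.6 Proof of Theorem 4

Every node of $\mathbf D$ has a spouse, so $\mathbf D$ is a union of buckets by Lemma 1(a). So are all the sets in the recursion.

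**Failure.** Let $\mathbf S=\langle\mathbf H\rangle\ne\mathbf H$. It is a single block, and each of its nodes has a semi-directed path to $\mathbf H$ within $\mathbf S$. Choose one representative per bucket:

- In a bucket of $\mathbf S\setminus\mathbf H$, choose a node with a directed edge into another bucket of $\mathbf S$.
- In a bucket of $\mathbf H$, choose a node that reaches $Y$ by a path within $\mathbf A$. Lemma 1(a) provides one.

Let $\mathbf F$ be the set of representatives and $\mathbf F'=\mathbf F\cap\mathbf H$. By Lemma 1(a), both sets are connected by bidirected edges, and every node of $\mathbf F\setminus\mathbf F'$ has a child in $\mathbf F$.

Since $\mathbf H$ is a block of $\mathcal E[\mathbf A\cap\mathbf D]$, some node of $\mathbf S$ lies outside $\mathbf A$. Its semi-directed path to $\mathbf H$ must pass through $X$, so $\mathbf B_X\subseteq\mathbf S\setminus\mathbf H$. The representative of $\mathbf B_X$ reaches $Y$, so it is $X$ by amenability. Thus $\mathbf F'\subset\mathbf F$ is a hedge in every orientation.

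**Success.** Take an acyclic candidate model, with $\mathcal M$ and the kernels of Appendix C.4. The set $\mathbf V$ is closed, and $q_{\mathbf V}=f$.

Extend the order of the $\mathbf B_i$ to a topological order of all buckets. By Lemma 3(b), the marginal of each initial segment is its kernel. Since $\mathbf D$ is a district, the conditional distribution of $\mathbf B_i$ given all earlier buckets is $q_{\mathbf D_i}/q_{\mathbf D_i\setminus\mathbf B_i}$. This depends only on $\mathbf D_i\cup\mathrm{Pa}(\mathbf D_i)$, so it equals the $i$th factor of (3). Multiplying these factors proves (3).

In the recursion, $\mathbf S'$ contains its ancestors in $\mathcal M[\mathbf S]$. So Lemma 3(b) gives the first equation of (4). It also identifies the $i$th ratio in the second equation as $q_{\mathbf S'_i}/q_{\mathbf S'_{i-1}}$. The set $\mathbf S''$ is a union of districts of $\mathcal M[\mathbf S']$, and so is admissible. For $\mathbf B_i\subseteq\mathbf S''$ the ratio therefore equals $q_{\mathbf S''_i}/q_{\mathbf S''_{i-1}}$, and the product telescopes. Thus the recursion computes each $q_{\mathbf H}$, and $\prod_{\mathbf H}q_{\mathbf H}=q_{\mathbf A\cap\mathbf D}$.

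Finally, let $\mathbf U=(\mathbf V\setminus\mathbf D)\cup(\mathbf A\cap\mathbf D)$. This set is admissible, and $q_{\mathbf U}=f\,q_{\mathbf A\cap\mathbf D}/q_{\mathbf D}$. The only parent of $\mathbf A$ outside $\mathbf A$ is $X$, which is not in $\mathbf U$. Lemmas 2(d) and 3 give
$$f(y\mid do(x))=\sum_{\mathbf A\setminus\{Y\}}Q[\mathbf A]=\sum_{\mathbf A\setminus\{Y\}}q_{\mathbf A}=\sum_{\mathbf U\setminus\{Y\}}f(\mathbf V)\,\frac{q_{\mathbf A\cap\mathbf D}}{q_{\mathbf D}}.$$
The ratio depends only on $\mathbf D\cup\mathrm{Pa}(\mathbf D)$. Summing out $\mathbf V\setminus\mathbf W$ gives (5). ∎

### C.7 Proof of Theorem 5

**Soundness.** After Step 1, Theorem 1 gives all edges at $\mathbf B_X$, at $\mathbf D$ and at the buckets of $\mathrm{Ch}(X)$. Theorem 2 tells which of these nodes reach $Y$, and which nodes of $\mathbf Z\subseteq\mathrm{MB}(X)$ are reached by $X$. This decides $\mathcal R1$–$\mathcal R3$. Theorem 2 also gives the relation $\Rightarrow$ on $\mathbf D$, since any two nodes of $\mathbf D$ lie in each other's blankets.

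Consider a bucket $\mathbf B$ in Step 4. If none of its nodes reaches $X$, then no semi-directed path from $\mathbf B$ meets $X$, so the first labelling rule is correct. Otherwise $Y\notin\mathbf B$, because $X\Rightarrow Y$. Any path to $Y$ must then leave $\mathbf B$, so the second rule is correct. Hence $\mathbf A\cap\mathbf D$ is computed correctly.

Theorems 3 and 4 now give part 1, since $\mathbf D\cup\mathrm{Pa}(\mathbf D)\subseteq\mathrm{MB}(X)\cup\{X\}$.

**Completeness.** If LSID returns $\mathcal S4$, some graph in $\mathcal C$ has a hedge. Take the two models of Fact 2 and a finite, positive, faithful model with the same graph (Meek, 1995). Form the independent product of each of the first two with the third, so that every variable becomes a pair. Both products are faithful. They have equal observed distributions and different effects.

**Number of tests.** If an edge at a covered node belongs to an unshielded collider, the whole triple lies in $\mathbf T$. So every locally undirected edge at a covered node is free. When settling $X$, we choose a nearest uncovered node, which is joined to $X$ by such edges. It therefore lies in $\mathrm{Free}(X)$.

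Every later call settles a child of a settled node in $\{X\}\cup\mathbf I$, or a spouse of a settled node in $\mathbf D$. By Lemma 1(a) and Theorem 1, its local bucket consists of children or spouses, respectively, of that node. So only the nodes of $\mathbf R$ and their blankets are probed, and $\mathrm{Ch}(\mathbf I)$ enters only in Step 4. Each probe costs at most $n-1+m2^{m-1}+2\cdot2^m$ tests. ∎

### C.8 Proof of Theorem 6

**Part 1.** Let $\mathcal G_0$ have the edges
$$v\to p_1\to\dots\to p_{2k}\to X\to t_0\to\dots\to t_{2k}\to Y,$$
$$X\leftrightarrow a\leftrightarrow v\leftrightarrow b\leftrightarrow t_0,\qquad a\to Y\leftarrow b,\qquad p_{k+1}\leftarrow u\to t_k.$$
Let $\mathcal G_1$ have the additional edge $p_k\to t_k$. Take faithful models for both graphs. In $\mathcal G_0$, the node $u$ is at least $k+1$ blanket steps from $X$ and $Y$.

The graph $\mathcal G_0$ is a MAG, and its unshielded colliders and non-colliders force every arrowhead. As in Example 1, the pair is amenable, adjustment fails, and the blocks $\{a\}$ and $\{b,t_0\}$ pass $\mathcal R4$. So $\mathcal S3$ holds. In $\mathcal G_1$, the pair $\{a,v,b,t_0\}\subset\{X,a,v,b,t_0\}$ is a hedge, so $\mathcal S4$ holds.

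Marginalizing $u$ replaces its two edges by $p_{k+1}\leftrightarrow t_k$. The edge $p_k\to t_k$ changes no ancestor relation. On any inducing path it can be replaced by $p_k\to p_{k+1}\leftrightarrow t_k$, since $p_{k+1}\in\mathrm{An}(t_k)$. By Fact 3, the two margins have the same MAG, and hence the same independencies.

**Part 2.** Take disjoint $k$-cliques $\mathbf K_1,\dots,\mathbf K_r$ with $z_i\in\mathbf K_i$, and add the path $Y-X-z_1-\dots-z_r$. Orient this chordal graph without unshielded colliders. Its independencies are the separations of the undirected graph. All edges of $\mathcal E$ are undirected, so $\mathcal S4$ holds.

Choose an index $i$, a pair $\{a,b\}\subseteq\mathbf K_i\setminus\{z_i\}$, and a set $\mathbf S\subseteq\mathbf K_i\setminus\{a,b,z_i\}$. Order $\mathbf K_i$ as $\mathbf S$, $a$, $b$, then the rest. Orient the other edges away from $\mathbf K_i$ without unshielded colliders, and delete $a\to b$. In this variant, the collider $a\to z_i\leftarrow b$ forces $z_i\to\dots\to X\to Y$, and the effect is identified as $f(y\mid x)$.

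A test that distinguishes the variant from the original must report dependence in the original and independence in the variant. So a chordless path joins the tested pair and avoids the conditioning set $\mathbf Z$. This path has no colliders, so it must use the deleted edge. All neighbours of $a$ and $b$ lie in $\mathbf K_i$, so the path is that edge. Independence in the variant then forces $\mathbf Z\cap\mathbf K_i=\mathbf S$.

Each test therefore excludes at most one variant. A correct algorithm must exclude all $r\binom{k-1}{2}2^{k-3}$ of them before returning $\mathcal S4$. ∎
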